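\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Counting tree-type diagrams by moving edges\\
between chains\footnote{\textbf{MSC: 05A15, 05C30, 60B20}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Khorunzhiy's formula
$q^k((q-1)k+1)^{k-2}$ for the number of tree-type diagrams made of $k$ oriented
chains of $q$ edges. Adapting a symmetry of trees used by Bernardi and Morales,
we show that the number of diagrams, divided by the product of the chain
lengths, does not change when one chain passes edges to another and both stay
non-empty. This leaves the case of one long chain and $k-1$ single edges, where
the count is immediate. The same argument covers weights that depend on edge
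multiplicities, and chains of unequal lengths.
\end{abstract}

\textit{Key words:} tree-type diagrams, set partitions, weighted trees

\section{Walks on random graphs and their diagrams}

Let $Y_n^{(q)}$ be the number of $q$-step walks in the Erd\H os--R\'enyi graph
with $n$ vertices and edge probability $c/n$. Khorunzhiy \cite{K08} expressed
the cumulants of $Y_n^{(q)}$ as sums over connected diagrams. For fixed $k,q$
and $1\ll c\ll n$, the leading term of the $k$-th cumulant is proportional to
the number $d_k^{(q)}$ of those diagrams that are of tree type.

We recall the definition. Take $k$ labeled oriented chains
$\lambda_1,\dots,\lambda_k$ of $q$ edges each. The order and orientation serve
only to tell the edges apart, so we regard the chains as disjoint sets, with
union $E$. A diagram identifies some edges by joining them with arcs, and so
splits $E$ into \emph{groups} of identified edges; an edge that carries no arc
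is a group by itself. A group of $m$ edges is drawn in one fixed way, with
$m-1$ arcs between consecutive members \cite[Section 3.1]{K08}. As in
\cite{K22}, the arcs carry no signs. Thus a \emph{diagram} is a partition $\pi$
of $E$ into groups, and it has $|E|-|\pi|$ arcs. It is of \emph{tree type} if
its arcs connect all the chains and there are exactly $k-1$ of them.

Let $G(\pi)$ be the bipartite multigraph whose nodes are the chains and the
groups, and in which each $e\in E$ is a link from the chain of $e$ to the group
of $e$. It has $k+|\pi|$ nodes and $|E|$ links. Having $k-1$ arcs therefore
means having one link fewer than nodes, and the definition reads
\[
 \pi \text{ is of tree type}\iff G(\pi)\text{ is a tree}.
\]
Our aim is a simple proof of the main theorem of \cite{K22}.

\begin{theorem}\label{main}
For all integers $q\ge2$ and $k\ge1$, the number of tree-type diagrams made of
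$k$ chains of $q$ edges is
\begin{equation}\label{formula}
 d_k^{(q)}=q^k\big((q-1)k+1\big)^{k-2}.
\end{equation}
\end{theorem}

\begin{remark}
The proof also covers $q=1$. It uses two facts about trees: any two nodes of a
tree are joined by a unique path, and a connected multigraph is a tree exactly
when it has one link fewer than nodes.
\end{remark}

Section 2 contains the whole proof. In Sections 3 and 4 we read off from it the
two extensions considered in \cite{K22}, to weighted diagrams and to chains of
unequal lengths.

\section{Moving edges in tree-type diagrams}

In \cite{K22}, formula \eqref{formula} is obtained by rooting and relabeling
the diagrams and then running a Pr\"ufer-type coding algorithm and its inverse.
A second derivation there applies Lagrange inversion to a functional equation
from \cite{K08}. Equivalent counts were known in other settings. Du and Liu
\cite[Proposition 2.4]{DL} count multi-noded rooted trees by a Pr\"ufer code,
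and Bacher \cite{Ba} counts hypertrees by a recursive bijection. One can also
start from the number of bipartite trees with all degrees prescribed
\cite[Exercise 5.30]{St}, which has short proofs by removal of a leaf
\cite[Theorem 3.2]{GY} and by symmetry \cite{BM}. One then sums over the
degrees on one side and converts between the two labelings (see the Appendix).

The closest argument to ours is that of Bernardi and Morales
\cite[Lemma 1]{BM}. They detach from a vertex $i$ a marked edge that is not on
the path to a vertex $j$, reattach it at $j$, and repeat until the tree is a
star. They treat multitype trees and cacti by the same strategy. The move and
the reduction to a star are their ideas. What we add is that on diagrams the
move is the \emph{identity map}: the chains change and the partition does not.
Moreover, it is needed only for the chains, so the sizes of the groups never
have to be prescribed or summed over. The resulting proof has no root, code,
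generating function or factorial, and it relies on no earlier enumeration of
trees.

\subsection{Exchange between two chains}

The definitions of Section 1 apply to chains of any lengths
$q_1,\dots,q_k\ge1$. Let $d(q_1,\dots,q_k)$ be the number of tree-type diagrams
for these lengths.

\begin{lemma}
The ratio $d(q_1,\dots,q_k)/(q_1\cdots q_k)$ does not change when two lengths
$q_i,q_j$, $i\ne j$, are replaced by positive integers with the same sum.
\end{lemma}

\begin{proof}
For $a\in\lambda_i$ and $b\in\lambda_j$, let $S_{ab}$ be the set of tree-type
diagrams $\pi$ such that the path from $\lambda_i$ to $\lambda_j$ in $G(\pi)$
begins with the link $a$ and ends with the link $b$. Each tree-type diagram
lies in exactly one of these $q_iq_j$ sets. Permuting the edges within
$\lambda_i$ and within $\lambda_j$ shows that the sets have equal sizes, so
\begin{equation}\label{share}
 |S_{ab}|=\frac{d(q_1,\dots,q_k)}{q_iq_j}.
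\end{equation}

Fix $a$ and $b$, and split $\lambda_i\cup\lambda_j$ in any other way into two
chains $\lambda_i'\ni a$ and $\lambda_j'\ni b$. Define $S'_{ab}$ as above for
the new chains. For $\pi\in S_{ab}$, the only effect on $G(\pi)$ is that some
links other than $a$ and $b$ have an end moved from one of the two chain nodes
to the other. The path between these nodes touches them only through $a$ and
$b$, so it is left intact. It joins the old and new positions of every moved
end, so the graph stays connected. The numbers of nodes and links are
unchanged, so the graph is still a tree, and $\pi\in S'_{ab}$.

Exchanging the roles of the two splittings gives $S_{ab}=S'_{ab}$, and
\eqref{share} proves the lemma.
\end{proof}

\subsection{One long chain}

\begin{proof}[Proof of Theorem \ref{main}]
Let each of $\lambda_2,\dots,\lambda_k$ in turn pass all but one of its edges
to $\lambda_1$, which ends up with $N=(q-1)k+1$ edges. By the Lemma,
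\[
 \frac{d_k^{(q)}}{q^k}=\frac{d(N,1,\dots,1)}{N}.
\]
For the lengths $(N,1,\dots,1)$, the nodes $\lambda_2,\dots,\lambda_k$ are
leaves of $G(\pi)$. Deleting them, we see that $G(\pi)$ is a tree if and only
if every group contains exactly one edge of $\lambda_1$. Such a diagram is a
free choice, for each of the $k-1$ single edges, of one of the $N$ edges of
$\lambda_1$. Hence $d(N,1,\dots,1)=N^{k-1}$ and $d_k^{(q)}=q^kN^{k-2}$.
\end{proof}

For example, for $k=3$ and $q=2$ the proof reads
\[
 \frac{d(2,2,2)}{8}=\frac{d(3,1,2)}{6}=\frac{d(4,1,1)}{4}=\frac{4^2}{4},
\]
which gives the known value $d_3^{(2)}=32$.

\section{Diagrams weighted by edge multiplicities}

After identification, a group of $m$ edges becomes an edge of multiplicity $m$.
Given numbers $V_1,V_2,\dots$, define the weight of a diagram by
$W(\pi)=\prod_{B\in\pi}V_{|B|}$. Let $W(q_1,\dots,q_k)$ be the total weight of
the tree-type diagrams with chain lengths $q_1,\dots,q_k$.

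\begin{theorem}\label{weighted}
Let $q,k\ge1$ and $N=(q-1)k+1$. For $k$ chains of $q$ edges,
\begin{align}
 W(q,\dots,q)
 &=\frac{q^k}{N}\sum_{f}\ \prod_{r=1}^{N}V_{1+|f^{-1}(r)|}\label{maps}\\
 &=q^k\,(N-1)!\,(k-1)!\sum_{s}\ \prod_{i=0}^{k-1}
   \frac{V_{i+1}^{s_i}}{(i!)^{s_i}\,s_i!}.\label{types}
\end{align}
Here $f$ runs over all maps $\{2,\dots,k\}\to\{1,\dots,N\}$, and
$s=(s_0,\dots,s_{k-1})$ runs over the tuples of non-negative integers with
$\sum_i s_i=N$ and $\sum_i is_i=k-1$.
\end{theorem}

\begin{proof}
The proof of the Lemma either permutes the elements of $E$ or leaves $\pi$
unchanged. Both operations preserve $W(\pi)$, so the Lemma holds with $W$ in
place of $d$. Hence $W(q,\dots,q)/q^k=W(N,1,\dots,1)/N$. By Section 2.2, the
tree-type diagrams with lengths $(N,1,\dots,1)$ are the maps $f$, and the group
of the $r$-th edge of $\lambda_1$ has $1+|f^{-1}(r)|$ members. This proves
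\eqref{maps}.

To obtain a map with $s_i$ fibers of size $i$ for each $i$, we assign the sizes
to the $N$ values in $N!/\prod_i s_i!$ ways and fill the fibers in
$(k-1)!/\prod_i(i!)^{s_i}$ ways. This gives \eqref{types}.
\end{proof}

\begin{corollary}
Let $\xi_1,\dots,\xi_N$ be independent copies of a random variable $\xi$ with
finite moments $\mathbb E\,\xi^l=V_{l+1}$, $0\le l\le k-1$. Then
\begin{equation}\label{moments}
 W(q,\dots,q)=\frac{q^k}{N}\,\mathbb E\,(\xi_1+\dots+\xi_N)^{k-1}.
\end{equation}
\end{corollary}

\begin{proof}
The power equals $\sum_f\prod_r\xi_r^{|f^{-1}(r)|}$. Take expectations and
compare with \eqref{maps}.
\end{proof}

\begin{remark}
For $k\ge2$, formula \eqref{types} is Theorem 2 of \cite{K22} with one
correction. The factor with $i=0$ in formula (12) there should be $V_1^{N-m}$,
where $m=s_1+\dots+s_{k-1}$. For instance, when $k=q=2$ there are four
diagrams, each of weight $V_1^2V_2$. Formula \eqref{moments} agrees with (13)
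of \cite{K22}.
\end{remark}

\section{Diagrams with chains of unequal lengths}

The same proof gives Theorem 3 of \cite{K22} and its weighted version.

\begin{theorem}\label{irregular}
Let $k\ge1$, let $q_1,\dots,q_k\ge1$, and put $N=q_1+\dots+q_k-k+1$. Then
\[
 d(q_1,\dots,q_k)=q_1\cdots q_k\,N^{k-2}.
\]
With this $N$ and with $q_1\cdots q_k$ in place of $q^k$, the right-hand sides
of \eqref{maps} and \eqref{types} equal $W(q_1,\dots,q_k)$. So does that of
\eqref{moments}, under the assumptions of the Corollary.
\end{theorem}

\begin{proof}
Passing $q_j-1$ edges from $\lambda_j$ to $\lambda_1$ for $j=2,\dots,k$ again
leads to the lengths $(N,1,\dots,1)$. The weighted form of the Lemma gives
\[
 \frac{W(q_1,\dots,q_k)}{q_1\cdots q_k}=\frac{W(N,1,\dots,1)}{N}.
\]
The evaluation of $W(N,1,\dots,1)$ in Section 3 holds for every $N\ge1$. When
all $V_m=1$, its value is $N^{k-1}$.
\end{proof}

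\section{Appendix. Bipartite trees and Cayley's formula}

We spell out the relation with bipartite trees mentioned in Section 2; it is
not used in the proofs above. In the notation of Theorem \ref{irregular}, let
$\tau$ be the number of spanning trees of $K_{k,N}$ in which the $k$ vertices
of the first side have degrees $q_1,\dots,q_k$.

A tree-type diagram has $|E|-k+1=N$ groups. Numbering them $1,\dots,N$ turns
$G(\pi)$ into one of these spanning trees, together with a bijection, for each
$i$, between $\lambda_i$ and the links at the $i$-th vertex of the first side.
Conversely, any such tree and bijections determine a tree-type diagram with
numbered groups. Therefore
\[
 N!\;d(q_1,\dots,q_k)=\tau\prod_{i=1}^k q_i!\,.
\]
So Theorem \ref{irregular} is equivalent to the classical formula
\[
 \tau=\frac{(N-1)!}{\prod_i(q_i-1)!}\,N^{k-1}
\]
(see \cite[Corollary 2.9]{DL}), and the argument above proves it too. When all
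$q_i=2$, these spanning trees are the trees on $k+1$ labeled vertices whose $k$
edges are also labeled. Dividing by $k!$ gives Cayley's number $(k+1)^{k-1}$.

\end{document}
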